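# Compressed Blind-Deconvolution with Quantized Filter Taps: A Sharp Asymptotic Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed sparse multichannel blind deconvolution (S-MBD), each of $N$ received signals passes through a common filter, and $K$ consecutive output samples are kept. With unquantized taps, $2L^2$ samples per channel are known to identify coprime $L$-sparse filters of any length $M$, provided the source does not vanish at the measured frequencies. We show that no length-independent count is possible with a fixed number of tap levels, and we determine the threshold that replaces it. We consider exact, noiseless identifiability up to scale and shift, with $N,L$ fixed, $M\to\infty$, and source length between $\ln^3M$ and $M$. For $\pm1$ taps, the threshold is
$$NK\sim\frac49\,\frac{\ln^3M}{(\ln\ln M)^2}.$$
Below it, every compression filter fails for almost all delay patterns, even if it was learned for the true source. Above it, an explicit filter succeeds for almost all delays, amplitudes, and sources. We obtain the sharp threshold for every uniform quantizer with $2\le A\le M^{1-\delta}$ levels, where $\delta>0$ is fixed. Up to a constant factor, the same threshold governs the identification of all coprime sparse filters with a non-vanishing source.

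## I. Introduction

Receivers in radar, sonar, and ultrasound record a few delayed and scaled copies of a pulse that is not known exactly. Sparse multichannel blind deconvolution (S-MBD) seeks these delays and amplitudes from several receivers at once. The cost of such a system depends on the number of samples and on the operator that produces them.

Xu et al. [3] identified finite impulse response (FIR) channels through cross-convolution of their outputs. Mulleti et al. [2] combined this relation with sparsity. For coprime $L$-sparse filters and a non-vanishing source, they showed that $2L^2$ Fourier samples per channel suffice and that $2L$ are necessary. Their samples are acquired through a sum-of-sincs (SoS) filter. Li et al. [4] and Kech and Krahmer [5] obtained optimal counts for related bilinear problems with generic operators.

Tolooshams et al. [1] allowed an arbitrary FIR compression filter, with the aim of a cheaper implementation, and proposed to learn it from data. Their sufficient condition uses at least $2L^2+M-1$ samples per channel, where $M$ is the length of the sparse filters. Their necessary count is again $2L$.

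These guarantees treat each tap as an exact real or complex number. A stored tap has a finite word length, and $\pm1$ waveforms are especially attractive in sub-Nyquist hardware [6]. This raises two questions. How far can the sample count of [1] be reduced with quantized taps? Can a well-designed or learned quantized filter match the length-independent count of [2]?

### A. Contributions

We answer both questions for the truncated-convolution operator of [1], in the regime stated in the abstract.

- We prove a lower bound on $NK$ for every compression filter with $A$ levels. Unlike the bound $K\ge2L$, it grows with $M$. It holds for every source, so learning the filter cannot avoid it.
- We construct filters that attain this bound, including its leading constant, for almost all signals. The threshold is cubic in $\ln M$ for fixed $A$ and quadratic once $A$ reaches $\ln M/\ln\ln M$, up to powers of $\ln\ln M$.
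- For identification of all coprime sparse filters with a non-vanishing source, we give bounds that match up to a factor depending on $L$ and $\delta$.

Several ingredients have earlier origins. The quadratic rate reflects Landau's theorem on the maximal order of a permutation [7]. Okhotin [8] showed that unambiguous unary automata with $r$ states can have period $\exp\Theta((r\ln^2r)^{1/3})$, and our interleaving of prime periods follows the idea of his construction. His upper bound concerns automata, whereas we need one for arbitrary $A$-valued recurrences. The related rank problem for binary circulant matrices goes back to Ingleton [9]. We also use a congruence argument in the style of Dobrowolski [10], testing of sparse polynomials modulo primes [11], and rectification of small sets modulo a prime [12].

### B. Notations and Organization

The letter $p$ denotes a prime, $\pi(\cdot)$ counts primes, $\varphi$ is Euler's function, and $\Phi_p=1+z+\dots+z^{p-1}$. We use the prime number theorem freely, including
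$$\sum_{p\le\lambda}\ln p\sim\ln\operatorname{lcm}(1,\dots,\lfloor\lambda\rfloor)\sim\lambda,\qquad \sum_{p\le\lambda}p^\theta\sim\frac{\lambda^{1+\theta}}{(1+\theta)\ln\lambda}\quad(\theta\ge0).$$
The absolute constants $c,C>0$ may change between occurrences.

Let $(Ef)[i]=f[i+1]$. A sequence $f:\mathbb Z\to\mathbb R$ is *recurrent* if $R(E)f=0$ for a nonzero polynomial $R$. The monic $R$ of least degree is its *minimal polynomial*, and $r=\deg R$ is its *complexity*. We use the following standard facts.

- The minimal polynomial divides every annihilating polynomial, satisfies $R(0)\ne0$, and is rational if $f$ is.
- A sequence annihilated by $R$ that vanishes at $r$ consecutive points is zero.
- If $f$ is periodic, the roots of $R$ are simple and are the roots of unity in its Fourier expansion. We call them its *spectrum*. The minimal period is the least common multiple of their orders.
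- If $f$ is periodic and rational, its spectrum contains, with each element, all roots of unity of the same order.

Section II formulates the problem and Section III states the results. Sections IV and V prove the necessary and sufficient conditions.

## II. Problem Formulation

We observe $\mathbf y^n=\mathbf s*\mathbf x^n$ for $n=1,\dots,N$, where $N\ge2$. Fix $\delta\in(0,1)$ and assume the following.

- **(A1) Sparse filters:** $\mathbf x^n\in\mathbb R^M$ and $\|\mathbf x^n\|_0\le L$.
- **(A2) FIR source:** $\mathbf s\in\mathbb R^{M_s}$, with $\ln^3M\le M_s\le M$.
- **(A3) Quantized compression filter:** the taps of $\mathbf h$ lie in $\mathcal Q_A=\{-(A-1),-(A-3),\dots,A-1\}$, with $2\le A\le M^{1-\delta}$.

Thus $A=2^b$ corresponds to $b$-bit taps, and $\mathcal Q_2=\{\pm1\}$. Put $M_y=M+M_s-1$. As in [1], $\mathbf h$ has length $M_h=M_y+K-1$, and the compressed measurements are
$$\bar{\mathbf z}^n[k]=(\mathbf h*\mathbf y^n)[M_y-1+k],\qquad 0\le k<K.$$

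It is convenient to reverse time. Let
$$S=\sum_i\mathbf s[i]z^{M_s-1-i},\qquad X_n=\sum_i\mathbf x^n[i]z^{M-1-i}=\sum_{l=1}^La_{n,l}z^{t_{n,l}}.$$
We call $t\in\{0,\dots,M-1\}^{NL}$ the *delays* and $a\in\mathbb R^{NL}$ the *amplitudes*. With the linear functional $H(z^i)=\mathbf h[i]$, the measurements become
$$\bar{\mathbf z}^n[k]=H(z^kSX_n).\tag{1}$$

A *competitor* is a tuple $\hat X$ satisfying (A1) that gives the same measurements with some source of length $M_s$. As in [2], two tuples are *equivalent* if $\hat X=\beta z^jX$ for some $\beta\ne0$ and $j\in\mathbb Z$. We say that $X$ is *identifiable* if every competitor is equivalent to it. A tuple is *coprime* if its entries have no common zero other than $z=0$.

## III. Time-Domain Guarantees for Quantized Compression Filters

The threshold is the value of an allocation problem over the primes:
$$\Psi(\lambda,A)=\min\Big\{\sum_{p\le\lambda}p\,m_p\ :\ m_p\in\{1,2,\dots\},\ \sum_{p\le\lambda}\frac1{m_p}\le A-1\Big\}.\tag{2}$$
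In the construction, a pulse train of period $p$ is switched on at one tap in every $m_p$. This costs about $pm_p$ samples, and at most $A-1$ trains can be on at any tap.

Except in Lemmas 1 and 3, where $\lambda$ is a free parameter, we set
$$\lambda=\ln(M/A)\ge\delta\ln M,\qquad \Psi=\Psi(\lambda,A).$$

**Theorem 1 (Sharp threshold).** *Fix $N\ge2$, $L\ge1$, and $\delta,\varepsilon\in(0,1)$. Under (A1)–(A3), the following hold for all sufficiently large $M$, uniformly in $M_s$ and $A$.*

1. *(Necessary) Let $NK\le(1-\varepsilon)\Psi$. Suppose that all $X_n$ are nonzero and that $X_1$ has a term with exponent in $[NK,M-1-NK]$. Then $X$ is not identifiable, whatever the compression filter and the source.*
2. *(Sufficient) Let $NK\ge(1+\varepsilon)\Psi$. There is a compression filter such that, for a fraction $1-o(1)$ of the delays, $X$ is identifiable for Lebesgue-almost every choice of amplitudes and source.*

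When the amplitudes are nonzero, the condition on $X$ in part 1 holds for a fraction $1-o(1)$ of the delays. Hence the two parts match.

**Theorem 2 (All coprime filters).** *Fix $L,\delta,\varepsilon$, assume (A1)–(A3), and let $M$ be sufficiently large. For every $N\ge2$:*

1. *(Necessary) If $K\le(1-\varepsilon)\Psi/2$, then for every compression filter and source, some coprime $X$ has an inequivalent coprime competitor.*
2. *(Sufficient) There are a compression filter with $K=O_\delta(L^6\Psi)$ and a finite set of roots of unity with the following property. If $S$ has no zero in this set, then every coprime $X$ is equivalent to all its coprime competitors.*

To evaluate the threshold, define
$$T_1=\frac{4\lambda^3}{9(A-1)\ln^2\lambda},\qquad T_2=\frac{\lambda^2}{2\ln\lambda}.$$

**Lemma 1.** *Every minimizer in (2) is non-increasing in $p$. For each sufficiently small fixed $\eta>0$, the following hold as $\lambda\to\infty$, uniformly in $A\ge2$.*

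*(i)* $(1-o(1))\max(T_1,T_2)\le\Psi(\lambda,A)\le(1+o(1))(T_1+T_2)$.

*(ii)* $\Psi((1+\eta)\lambda,A)\le(1+C\eta)\Psi(\lambda,A)$.

*(iii) If $A\ge(1-\eta)\lambda/\ln\lambda$, then* $\Psi(\lambda,A)\le(1+C\eta)T_2$.

The proof is in Appendix A. The lemma gives the following values.

| Number of levels | Asymptotic threshold for $NK$ |
|---|---|
| $A=o(\ln M/\ln\ln M)$ | $\dfrac{4\ln^3M}{9(A-1)(\ln\ln M)^2}$ |
| $\ln M/\ln\ln M\le A\le M^{o(1)}$ | $\dfrac{\ln^2M}{2\ln\ln M}$ |
| $A\sim M^\theta$, $0<\theta<1$ | $\dfrac{(1-\theta)^2\ln^2M}{2\ln\ln M}$ |

At first, each additional bit roughly halves the number of samples. The gain then stops, and it resumes only when the word length is a fixed fraction of $\log_2M$.

Compared with [1], Theorem 2 reduces a count linear in $M$ to a polylogarithmic one, even with $\pm1$ taps. Compared with [2], Theorem 1 shows that a count depending only on $L$ is impossible under (A3). This growth comes from combining quantization with blindness. If the source is known and generic, a $\pm1$ filter needs only $2L$ samples per channel (Appendix B).

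## IV. Necessary Conditions

We show that identifiability forces $\mathbf h$ to obey a short recurrence. Quantization then forces a short period, and a delay can be moved by one period without being detected.

### A. The compression filter must be recurrent

**Lemma 2.** *Let $\mathbf h$ be rational, and let $D=NK\le M_s-2$ with $M_s\le M$. At least one of the following holds.*

*(i) Every array of measurements is produced by two inequivalent tuples of monomials, each with a source whose end samples are nonzero.*

*(ii) On $I=[D,M_h-1-D]$, $\mathbf h$ agrees with a rational recurrent sequence of complexity less than $D$.*

*Proof.* Let $\mathcal H_D(i)=(\mathbf h[i+j+j'])_{0\le j,j'<D}$, with determinant $d_D(i)$, and put $d_0=1$.

Suppose that $d_D(i)\ne0$ for some $1\le i\le M_h-2D$. Write $i=i_1+i_2$ with
$$0\le i_1\le M-1-(N-1)K,\qquad 1\le i_2\le M_s-1-D.$$
Take $\hat X_n=z^{i_1+(n-1)K}$ and $\hat S=1+z^{M_s-1}+z^{i_2}F$, where $\deg F<D$. By (1), the $D$ measurements are an affine function of $F$ with matrix $\mathcal H_D(i)$, so they take every value. Exchanging $\hat X_1$ and $\hat X_2$ gives an inequivalent tuple with the same property. This is (i).

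Otherwise we use a finite form of Kronecker's theorem. *If all Hankel determinants of order $D$ vanish on an interval of length at least $2D-1$, then, after $D-1$ points are deleted at each end, the sequence agrees with a rational recurrent sequence of complexity less than $D$.* Applied to $[1,M_h-2]$, this gives (ii).

We prove it by induction, the case $D=1$ being clear. For $D\ge2$, the Desnanot–Jacobi identity gives
$$d_{D-1}(i)\,d_{D-1}(i+2)-d_{D-1}(i+1)^2=d_D(i)\,d_{D-2}(i+2)=0.$$
If one $d_{D-1}(i)$ vanishes, then all do, except possibly the first and last. We delete one point at each end and apply the induction hypothesis.

If none vanishes, each $\mathcal H_D(i)$ has a one-dimensional kernel. This is also the kernel of its first $D-1$ rows and of its last $D-1$ rows. The latter are the first $D-1$ rows of $\mathcal H_D(i+1)$, so the kernel does not depend on $i$. A rational vector spanning it has nonzero first and last entries, since the minors of order $D-1$ are nonzero. It defines a recurrence that extends the sequence in both directions. ∎

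In case (ii), a common shift of interior delays is absorbed by replacing $S$ with $z^{-j}S$ modulo the minimal polynomial. The shift ambiguity is therefore unavoidable at these sample counts.

### B. Few levels and low complexity force a short period

**Lemma 3.** *For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for large $\lambda$ and all $A\ge2$. A periodic rational sequence with at most $A$ values and complexity $r\le(1-\varepsilon)\Psi(\lambda,A)$ has minimal period $\nu\le e^{(1-\gamma)\lambda}$.*

*Proof.* Let $f$ have spectrum $U$, and suppose that $\ln\nu>(1-\gamma)\lambda$. Lemma 1 gives $r\le\lambda^3/\ln^2\lambda$.

*Selecting independent primes.* Factor $\nu$ into powers $q$ of distinct primes. Each $q$ divides the order of some $u\in U$, and $\varphi(\operatorname{ord}u)\le r$. Hence $\ln q\le3\ln\lambda$.

Call $q$ *large* if $q\ge Y=\lambda/(\ln\lambda)^{1/3}$. The other factors contribute $o(\lambda)$ to $\ln\nu$. Since $(Y/2)^4>r$, the order of any $u\in U$ is divisible by at most three large factors. We discard two kinds of large factors.

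- *Proper prime powers.* We have $\sum_{q\text{ large}}\varphi(q)\le3r$, and a proper power of $p$ has $\varphi(q)\ge p(p-1)$. If there are $k$ such factors, then $ck^3\ln^2k\le3r$. Thus $k=O(\lambda/(\ln\lambda)^{4/3})$.
- *Members of linked pairs.* Two large factors $q,q'$ are linked if $qq'$ divides the order of an element of $U$. At least $Y^2/4$ elements of $U$ then have that order, and each element serves at most three pairs. There are at most $12r/Y^2\le12\lambda/(\ln\lambda)^{4/3}$ linked pairs.

The discarded factors contribute $o(\lambda)$ to $\ln\nu$. The remaining large factors form a set $G$ of primes with
$$\sum_{p\in G}\ln p\ge(1-\gamma-o(1))\lambda.\tag{3}$$
Each divides $\nu$ exactly once, and no order in $U$ is divisible by two of them.

*The allocation constraint.* Put $\nu'=\nu/\prod_{p\in G}p$. For $p\in G$, the elements of $U$ with order divisible by $p$ are the products $\zeta v$. Here $\zeta$ runs over all primitive $p$th roots of unity, and $v$ runs over a set of $m_p\ge1$ roots of unity of order dividing $\nu'$.

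Use the Chinese remainder coordinates $w=i\bmod\nu'$ and $i_p=i\bmod p$. Grouping the Fourier expansion gives real functions with
$$f[i]=f_0(w)+\sum_{p\in G}f_p(w,i_p).$$
For fixed $\zeta$, the coefficient of $\zeta^{i_p}$ in $f_p$ is a nonzero function of $w$ with $m_p$ frequencies. The uncertainty principle [13] states that a nonzero function $g$ on $\mathbb Z/\nu'\mathbb Z$ satisfies $|\operatorname{supp}g|\,|\operatorname{supp}\hat g|\ge\nu'$. Hence $f_p(w,\cdot)$ is nonconstant for a fraction at least $1/m_p$ of all $w$.

If $k$ of these functions are nonconstant at the same $w$, we can move them one at a time from their minima to their maxima. This produces $k+1$ distinct values of $f$, so $k\le A-1$. Averaging over $w$, and counting the spectrum, gives
$$\sum_{p\in G}\frac1{m_p}\le A-1,\qquad r\ge\sum_{p\in G}(p-1)m_p.\tag{4}$$

*Comparison with (2).* By (4) and Cauchy–Schwarz,
$$r\ge\max\Big\{\sum_{p\in G}(p-1),\ \frac1{A-1}\Big(\sum_{p\in G}\sqrt{p-1}\Big)^2\Big\}.$$
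If $\lambda/(\ln\lambda)^{3/2}$ or more primes of $G$ exceeded $\lambda\ln^2\lambda$, this would give $r\ge c(T_1+T_2)\ln\lambda$, contrary to Lemma 1(i). Such primes therefore contribute $o(\lambda)$ to (3).

The other primes have $\ln p\le(1+o(1))\ln\lambda$, so $|G|\ge\pi((1-2\gamma)\lambda)$. The $j$th smallest element of $G$ is at least the $j$th prime. Thus (4) and Lemma 1(ii) give
$$r\ge(1-o(1))\Psi((1-2\gamma)\lambda,A)\ge(1-C\gamma)\Psi(\lambda,A).$$
This is a contradiction when $C\gamma<\varepsilon$. ∎

### C. Proof of Theorem 1, part 1

We have $D=NK=o(\ln^3M)$, so Lemma 2 applies. In case (i), at least one of the two tuples is inequivalent to $X$.

In case (ii), let $f$ be the recurrent sequence, with minimal polynomial $R$ of degree $r<D$. Note that $|I|\ge M/2$. We claim that $f$ has a period $\nu\le M/3$. This needs an argument, because $f$ is known to be quantized only on $I$. We may assume $f\ne0$. Fix $\eta>0$ small in terms of $\varepsilon$.

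*Few levels: $A\le(1-\eta)\lambda/\ln\lambda$.* The products of at most $A$ solutions of $R(E)v=0$ span a shift-invariant space of dimension at most $\binom{r+A}A$. It contains $\prod_{q\in\mathcal Q_A}(f-q)$, whose complexity is therefore at most this dimension. In this range $r\le C\lambda^3/(A\ln^2\lambda)$, so
$$\ln\binom{r+A}A\le A\ln\frac{C\lambda^3}{A^2\ln^2\lambda}\le(1-\eta+o(1))\lambda.$$
The last step holds because the middle expression increases with $A$ on this range. The dimension is thus less than $|I|$. The product vanishes on $I$, so it vanishes everywhere.

It follows that $f$ takes at most $A$ values on all of $\mathbb Z$. Its recurrence is reversible and visits finitely many states, so $f$ is periodic. Lemma 3 proves the claim.

*Many levels: $A>(1-\eta)\lambda/\ln\lambda$.* We first show that all roots of $R$ are roots of unity. Let $\ell=\lceil\ln^5M\rceil$. For each $0/1$ polynomial $F$ of degree less than $\ell$, record $F(E)f$ at the first $r$ points of $I$. There are at most $(2\ell A+1)^r<2^\ell$ records. Subtracting two polynomials with the same record gives a nonzero $F$, with coefficients in $\{0,\pm1\}$ and degree less than $\ell$, such that $F(E)f=0$.

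Let $p\in(\ell A,\ell^3A]$. We have $F(z^p)\equiv F(z)^p\pmod p$, and (A3) gives $p\ell+r<|I|$. Hence, at the first $r$ points of $I$, the values of $F(E^p)f$ are integers divisible by $p$. Their magnitudes are at most $\ell A<p$, so they vanish. Thus $R$ divides $F(z^p)$.

There are at least $\ell$ such primes, and $F$ has fewer than $\ell$ roots. Every root $u$ of $R$ therefore satisfies $u^p=u^{p'}$ for two distinct primes. Since $u\ne0$, it is a root of unity.

Let $\nu$ be the least common multiple of the orders of these roots. The sequence $\sum_uu^i$, summed over the distinct roots, is rational, has minimal period $\nu$, and has complexity at most $r$. By Lemma 1(iii) and the choice of $\eta$, we have $r\le(1-\varepsilon/2)\sum_{p\le\lambda}p$. This sum is at most $\Psi(\lambda,A')$ for every $A'$. Applying Lemma 3 with $A'=\nu+1$ gives $\nu\le e^{(1-\gamma)\lambda}$ for some $\gamma=\gamma(\varepsilon)>0$.

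Since $R$ divides $(z^\nu-1)^r$, the restriction of $f$ to each residue class modulo $\nu$ is a polynomial of degree less than $r$. Each class meets $I$ in at least $Ae^{\gamma\lambda}/2-1>rA$ points, at which $f$ takes at most $A$ values. Each polynomial is therefore constant, which proves the claim.

*The competitor.* Take a term of $X_1$ with exponent $t\in[D,M-1-D]$. One of $t\pm\nu$ lies in the same interval, and we move the term there. At both positions, its contribution to (1) uses only taps in $I$. The measurements are therefore unchanged with the same source. The new tuple is inequivalent to $X$, because $X_1$ has changed and the nonzero $X_2$ has not. ∎

## V. Sufficient Conditions

Fix a small $\eta>0$, and let $\mathcal P$ be the set of primes in $(\eta\lambda,(1+3\eta)\lambda]$.

### A. Design of the compression filter

**Lemma 4.** *For large $M$, there are positive integers $m_p=o(\lambda)$, $p\in\mathcal P$, and a recurrent sequence $f$ with $f[i]\in\mathcal Q_A$ for $0\le i<3M$, whose minimal polynomial is*
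$$R=R_0\prod_{p\in\mathcal P}R_p,\qquad R_p=\frac{z^{pm_p}-1}{z^{m_p}-1}.$$
*They satisfy*
$$\sum_{p\in\mathcal P}pm_p\le(1+C\eta)\Psi,\qquad\sum_{p\in\mathcal P,\ p>\lambda}pm_p\le C\eta\Psi,\qquad \deg R_0+\max_ppm_p=o(\Psi).\tag{5}$$
*If $A\ge\lambda$, then $R_0=(z-1)^2$.*

Since $m_p=o(\lambda)$, no prime of $\mathcal P$ divides any $m_p$. The $R_p$ are therefore pairwise coprime, and $\Phi_p\mid R_p$.

*Proof. Interleaved pulse trains, for $A<\lambda$.* Let $(\mu_p)$ be a minimizer for $\Psi((1+4\eta)\lambda,A)$. It is non-increasing and has cost at most $(1+C\eta)\Psi$. Put
$$\kappa=1+\frac{\lambda}{(A-1)\ln\lambda},\qquad\text{so that}\quad\Psi=\Theta\Big(\frac{\kappa\lambda^2}{\ln\lambda}\Big).$$

For $p\in\mathcal P$, the cost of the primes below $\eta\lambda$ shows that $\mu_p=O_\eta(\kappa)$. The constraint in (2), applied to the primes above $(1+3\eta)\lambda$, gives $\mu_p\ge\eta\lambda/(2(A-1)\ln\lambda)$. Hence $\mu_p=\Theta_\eta(\kappa)$. These top primes form a fraction at least $\eta/2$ of all primes up to $(1+4\eta)\lambda$, and they have the largest values of $1/\mu_p$. Therefore
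$$\sum_{p\in\mathcal P}1/\mu_p\le(1-\eta/2)(A-1).$$

Let $m_0=\max(1,\lfloor\eta\min_{\mathcal P}\mu_p\rfloor)$, and round each $\mu_p$ up to a multiple $m_p$ of $m_0$. Then $m_p\le(1+\eta)\mu_p$, and $m_p/m_0$ takes $O_\eta(1)$ values.

Take $A-1$ copies of each residue class modulo $m_0$. One copy splits into $j$ classes modulo $jm_0$, so it can serve $j$ primes with $m_p=jm_0$. The number of copies needed is at most
$$m_0\sum_{p\in\mathcal P}\frac1{m_p}+O_\eta(1)\le(A-1)m_0,$$
where we used $(A-1)m_0\to\infty$. We obtain classes $c_p\bmod m_p$ that cover each integer at most $A-1$ times. Define
$$f[i]=-(A-1)+2\sum_{p\in\mathcal P}\mathbb 1\{i\equiv c_p\ (\mathrm{mod}\ m_p)\ \text{and}\ p\mid i\}.\tag{6}$$
Its values lie in $\mathcal Q_A$.

The $p$th summand is the indicator of one class modulo $pm_p$, so its spectrum consists of all $pm_p$th roots of unity. The roots of $R_p$ occur in no other summand. Hence $R$ has the stated form, with $\deg R_0\le\sum_pm_p=o(\Psi)$.

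The first bound in (5) follows from the cost of $(\mu_p)$. For the second, monotonicity gives $\mu_p\le C\Psi/\sum_{p'\le\lambda}p'$ whenever $p>\lambda$. Finally, $m_p=O_\eta(\kappa)=o(\lambda)$ and $pm_p=O_\eta(\kappa\lambda)=o(\Psi)$.

*An integer-valued ramp, for $A\ge\lambda$.* Here $\Psi=\sum_{p\le\lambda}p$, and we take $m_p=1$. Put $\nu=\prod_{\mathcal P}p$, so that $\nu\ge8M/A$ for large $M$. Let $b_p$ be the inverse of $\nu/p$ modulo $p$. Then $\sum_pb_p/p-1/\nu$ is an integer. With $\{\cdot\}$ denoting fractional part, it follows that
$$f_*[i]=|\mathcal P|+\frac i\nu-\sum_{p\in\mathcal P}\Big\{\frac{b_pi}p\Big\}$$
is an integer for every $i$. For $0\le i<3M$, it lies in $[0,|\mathcal P|+3A/8]\subset[0,A-1]$.

Set $f=2f_*-(A-1)$. Each fractional-part sequence is rational, nonconstant, and $p$-periodic. Thus $R=(z-1)^2\prod_p\Phi_p$, and (5) holds. ∎

### B. The cross-convolution relation modulo one prime

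Call $p$ *regular* for the delays $t$ if $\langle v,t\rangle\not\equiv0\pmod p$ for every nonzero $v\in\mathbb Z^{NL}$ with $\|v\|_\infty\le2L$.

**Lemma 5.** *Let $p$ be regular and all amplitudes nonzero. Suppose that $Y_1,Y_2\in\mathbb R[z]/(z^p-1)$ have at most $L$ terms each, are not both zero, and satisfy $X_1Y_2=X_2Y_1$. Then $(Y_1,Y_2)=\beta z^j(X_1,X_2)$ in this ring, for some $\beta\ne0$ and $j$.*

*Proof.* Identify the indices $(n,l)$, $n=1,2$, with the unit vectors $e$ of $\mathbb Z^{2L}$. Each summand in the expansion of $X_1Y_2-X_2Y_1$ corresponds to a pair $(v,e)$, where $v$ is a term of $Y_1$ or $Y_2$. Its exponent is $\deg v+t_e\pmod p$. Join two terms by an edge if they occur in summands with equal exponents.

Take a connected component, a root $v_0$, and a spanning tree. Define $\rho(v)\in\mathbb Z^{2L}$ by $\rho(v_0)=0$ and by $\rho(v)+e=\rho(v')+e'$ along each tree edge. Then
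$$\deg v\equiv\deg v_0+\langle\rho(v),t\rangle\pmod p.$$
The tree has at most $2L-1$ edges. For any two summands from the component, the vector $\rho(v)+e-\rho(v')-e'$ therefore has entries of magnitude at most $2L$. By regularity, their exponents agree exactly when this vector is zero. Summands from other components have different exponents.

Consequently, the relation lifts to Laurent polynomials in $2L$ variables $\xi_{n,l}$:
$$\tilde X_1\tilde Y_2=\tilde X_2\tilde Y_1,\qquad\tilde X_n=\sum_la_{n,l}\xi_{n,l}.$$
Here $\tilde Y_n$ consists of the terms $v$ of $Y_n$ in the component, placed at the exponents $\rho(v)$. The forms $\tilde X_1,\tilde X_2$ have no common non-unit factor, so $\tilde Y_n=w\tilde X_n$ for a nonzero Laurent polynomial $w$.

The Newton polytope of $w\tilde X_n$ is the Minkowski sum of that of $w$ and an $(L-1)$-simplex. It has at most $L$ vertices, so its dimension is at most $L-1$. The polytope of $w$ must therefore be parallel to both simplices. These involve disjoint coordinates, so $w$ is a monomial.

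Each $\tilde Y_n$ now has $L$ terms, and hence the component contains all the terms. Substituting $\xi_{n,l}=z^{t_{n,l}}$ completes the proof. ∎

### C. Proof of Theorem 1, part 2

Let $\mathbf h$ consist of the first $M_h$ values of the sequence in Lemma 4. Put $r=\deg R$, $\mathcal A=\mathbb R[z]/(R)$, and $J=NL$. The functional $H(z^i)=f[i]$ is well defined on $\mathcal A$. By minimality of $R$, the pairing $(F,F')\mapsto H(FF')$ is nondegenerate. Since $r\le M_s$, the map $S\mapsto g=H(S\,\cdot)$ is onto the dual space $\mathcal A^*$.

Let $V_K$ be the space of real polynomials of degree less than $K$, and define
$$T_X^K:V_K^N\to\mathcal A,\qquad b\mapsto\langle b,X\rangle=\sum_nb_nX_n.$$
By (1), knowing the measurements is the same as knowing $g\circ T_X^K$. We draw the delays independently and uniformly.

**Step 1: About $r/N$ samples make $T_X^K$ onto.** First consider $X^\circ=(z^{\tau_n})_n$, where $\tau_n=t_{n,1}$. List the primes of $\mathcal P$ up to $\lambda$ as $p_1<\dots<p_k$, and let $m=\operatorname{lcm}_pm_p=e^{o(\lambda)}$. Then
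$$mp_1\cdots p_k=e^{(1-\eta+o(1))\lambda}=o(M).$$
At a cost $o(1)$ in probability, we may treat $\tau$ as uniform modulo this product.

Put $d=\lfloor r/N\rfloor+1$. Since $Nd>r$, for each $i$ there is a nonzero $b^{(i)}\in V_d^N$ with
$$\langle b^{(i)},X^\circ\rangle\equiv0\pmod{R_{p_1}\cdots R_{p_{i-1}}}.$$
Choose one of least degree, by a rule that depends only on $\tau\bmod mp_1\cdots p_{i-1}$. Its entries have no common zero $u$ among the roots of $R_{p_i}$. Otherwise we could divide them by the real minimal polynomial of $u$.

Fix such a root $u$, condition on $\tau\bmod mp_1\cdots p_{i-1}$, and choose $n$ with $b_n^{(i)}(u)\ne0$. Given the other channels, $u^{\tau_n}$ is uniform on $p_i$ distinct values. Hence $\langle b^{(i)},X^\circ\rangle(u)=0$ with probability at most $1/p_i$. The expected number of pairs $(i,u)$ for which this happens is at most $\sum_pm_p=o(\Psi)$. With probability $1-o(1)$, there are at most $\eta\Psi$ such pairs.

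Consider the polynomials $w\langle b^{(i)},X^\circ\rangle$ with $\deg w<\deg R_{p_i}$. They vanish at the roots of all earlier blocks. After complexification, they take arbitrary values at those roots of $R_{p_i}$ where $\langle b^{(i)},X^\circ\rangle\ne0$. This block-triangular structure and (5) give
$$\operatorname{rank}T_{X^\circ}^{K_1}\ge r-C\eta\Psi,\qquad K_1=d+\max_ppm_p.$$

The images $\mathcal I_K$ of $T_{X^\circ}^K$ satisfy $\mathcal I_{K+1}=\mathcal I_K+z\mathcal I_K$. They grow strictly until they form an ideal. That ideal contains the unit $z^{\tau_1}$, so it equals $\mathcal A$. Thus $T_{X^\circ}^{K_0}$ is onto for $K_0=K_1+\lceil C\eta\Psi\rceil$.

The tuple $X^\circ$ corresponds to one choice of amplitudes, and the minors of $T_X^{K_0}$ are polynomials in the amplitudes. Hence $T_X^{K_0}$ is onto for almost every choice.

Set $K=K_0+J+1$. For small $\eta$, we have $NK\le(1+\varepsilon)\Psi$ and $M_h\le3M$. It suffices to treat this $K$, because appending taps leaves the first $K$ measurements unchanged.

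**Step 2: Competitors satisfy almost all cross-relations.** Fix such an $X$, drop the superscript $K$, and put
$$W(\hat X)=T_X(\ker T_{\hat X}).$$
If $\hat X$ is a competitor, then $g$ vanishes on $W(\hat X)$. The tuples satisfying (A1) form a finite union of $J$-dimensional spaces. The semialgebraic set
$$\{(\hat X,g):\ \dim W(\hat X)>J,\ \ g|_{W(\hat X)}=0\}$$
therefore has dimension at most $J+(r-J-1)<r$. Its projection to $\mathcal A^*$ has measure zero. For almost every source, every competitor thus satisfies $\dim W(\hat X)\le J$.

Fix a competitor. We have $\dim\ker T_X=NK-r\le\dim\ker T_{\hat X}$, and
$$\dim(\ker T_X\cap\ker T_{\hat X})=\dim\ker T_{\hat X}-\dim W(\hat X).$$
These relations have two consequences.

- The image of $T_{\hat X}$ has codimension at most $J$. Hence the $\hat X_n$ have at most $J$ common zeros among the roots of $R$.
- The intersection of the two kernels has codimension at most $J$ in $\ker T_X$.

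Let $\mathcal M=\{b\in\mathbb R[z]^N:R\mid\langle b,X\rangle\}$, and let $\mathcal M_0$ consist of its elements of degree at most $K_0$. By Step 1, for each unit vector $e_n$, the set $\mathcal M_0$ contains $z^{K_0}e_n$ minus a vector of lower degree. Division by these $N$ vectors shows that $\mathcal M_0$ generates the module $\mathcal M$.

Let $Z$ be the set of roots of $R$ at which $\langle b,\hat X\rangle\ne0$ for some $b\in\mathcal M_0$. If $Z$ is nonempty, one $b$ works at all its points, because a real vector space is not a finite union of proper subspaces. The multiples $wb$ with $\deg w\le J$ form a $(J+1)$-dimensional subspace of $\ker T_X$. A nonzero one lies in $\ker T_{\hat X}$, and its factor $w$ vanishes on $Z$. Therefore $|Z|\le J$.

Since $X_1e_n-X_ne_1\in\mathcal M$, the polynomials
$$Q_n=X_1\hat X_n-X_n\hat X_1$$
vanish at every root of $R$ outside $Z$.

**Step 3: The amplitudes are determined.** A given $p\in\mathcal P$ is irregular with probability at most $2(4L+1)^{NL}/p$. Since $\sum_{\mathcal P}1/p=o(1)$, all primes of $\mathcal P$ are regular with probability $1-o(1)$. We also take the amplitudes to be algebraically independent over $\mathbb Q$, which excludes a null set.

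By Step 2, all but at most $2J$ primes of $\mathcal P$ are *good*, meaning that $\Phi_p$ divides every $Q_n$ and $\hat X\not\equiv0\pmod{z^p-1}$. For a good prime, the remainder of $Q_n$ modulo $z^p-1$ is a scalar multiple of $\Phi_p$. It has at most $2L^2<p$ terms, so it is zero.

Apply Lemma 5 first to a pair of channels $(1,n)$ on which $\hat X$ is nonzero modulo $z^p-1$. This shows that $\hat X_1$ is nonzero there, so the lemma applies to every pair $(1,n)$. In particular, each $\hat X_n$ has exactly $L$ terms, with exponents distinct modulo $p$.

The amplitudes have distinct magnitudes. The largest term of $\hat X_1$ therefore determines the scalar in Lemma 5 for all $n$ and $p$. It also determines the shift modulo each $p$. We conclude that
$$\hat X_n=\beta\sum_la_{n,l}z^{t_{n,l}+\Delta_{n,l}},\qquad|\Delta_{n,l}|<M,\tag{7}$$
where the integers $\Delta_{n,l}$ are mutually congruent modulo every good prime.

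**Step 4: The delays are determined.** If $A<\lambda$, then $\lambda\sim\ln M$. The product of the good primes is $e^{(1+2\eta-o(1))\lambda}>2M$, so all $\Delta_{n,l}$ are equal.

Now let $A\ge\lambda$. For fixed $X$, there are finitely many tuples (7) up to scale, and hence finitely many spaces $W(\hat X)$. Almost no $g$ vanishes on any nonzero one. For almost every source, a competitor therefore has $W(\hat X)=0$.

This gives $\ker T_{\hat X}\subset\ker T_X$, and the dimensions force equality. Thus $\mathcal M_0\subset\ker T_{\hat X}$, and $R$ divides every $Q_n$. Since $(z-1)^2\mid R$, for $n\ge2$ we obtain
$$0=Q_n'(1)=\beta\sum_{l,l'}a_{1,l}\,a_{n,l'}\,(\Delta_{n,l'}-\Delta_{1,l}).$$
Algebraic independence makes all $\Delta_{n,l}$ equal. In both cases, $\hat X$ is equivalent to $X$.

For fixed delays, the set of amplitudes and sources at which identifiability fails is semialgebraic. By the above and Fubini's theorem, it is null for a fraction $1-o(1)$ of the delays. ∎

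### D. Proof of Theorem 2

*Necessary conditions.* Apply Section IV-C with two channels to $(z^{\lfloor M/2\rfloor},1)$. The competitor constructed there is also a pair of monomials. Repeating the second entry of each pair gives inequivalent coprime $N$-tuples with equal measurements.

*Sufficient conditions.* Put $w=2L^2\ln(2M)$. Let $p_1,\dots,p_k$ be the primes in $(w,3w]$, and let $m=\lceil k/(A-1)\rceil$, so that $m<w$. Use (6) with these primes, with $m_{p_j}=m$ and $c_{p_j}=j$. Each integer lies in at most $A-1$ of these classes, so the taps lie in $\mathcal Q_A$.

The minimal polynomial $R$ is divisible by every $\Phi_{p_j}$ and has degree $r\le3wkm=O_\delta(L^6\Psi)$. Take $K=r$, and suppose that $S$ has no zero in common with any $\Phi_{p_j}$.

By nondegeneracy of the pairing, equal measurements imply $SX_n\equiv\hat S\hat X_n\pmod R$. Hence each
$$Q=X_n\hat X_{n'}-X_{n'}\hat X_n$$
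satisfies $R\mid SQ$ and is divisible by every $\Phi_{p_j}$. As in Step 3, it is then divisible by every $z^{p_j}-1$.

If $Q\ne0$, its lowest exponent is congruent to another of its exponents modulo each $p_j$. There are fewer than $2L^2$ other exponents, each at distance less than $2M$. This gives $\prod_jp_j<(2M)^{2L^2}=e^w$, whereas $\prod_jp_j=e^{(2+o(1))w}$.

Thus every $Q$ vanishes, and $\hat X$ is a rational-function multiple of $X$. Both tuples are coprime, so this function has no zero or pole in $\mathbb C\setminus\{0\}$. It therefore equals $\beta z^j$. ∎

## VI. Conclusion

We determined how the word length of the compression filter limits compressed S-MBD. Under (A1)–(A3), with $N$ and $L$ fixed, almost all signals can be identified from $(1+o(1))\Psi(\ln(M/A),A)$ samples in total. No quantized filter, whether designed or learned, improves the leading constant.

The results are asymptotic and concern exact identifiability from consecutive samples of one filter. They provide neither noise stability nor an efficient decoder, and they do not cover the decimated filter banks also considered in [1]. The optimal dependence on $L$ in Theorem 2 is left open.

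## Appendix A: Proof of Lemma 1

If $p<p'$ and $m_p<m_{p'}$, exchanging the two values lowers the cost. Hence minimizers are non-increasing.

(i) Put $\sigma=\sum_{p\le\lambda}\sqrt p$. Every feasible cost is at least $\sum_{p\le\lambda}p\sim T_2$. By Cauchy–Schwarz, it is also at least $\sigma^2/(A-1)\sim T_1$. The choice $m_p=\lceil\sigma/((A-1)\sqrt p)\rceil$ is feasible and costs at most the sum of these two quantities.

(ii) There are $j\le2\eta\pi(\lambda)$ primes in $(\lambda,(1+\eta)\lambda]$. Pair them with the $j$ largest primes up to $\lambda$. Starting from a minimizer, give both members of each pair twice the value of the old member. This preserves $\sum1/m_p$.

Let $m_*$ be the largest old value involved. The cost increases by at most $4\lambda jm_*$. By monotonicity, the other $\pi(\lambda)-j$ primes already cost at least $cm_*\lambda\pi(\lambda)$. The relative increase is therefore at most $C\eta$.

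(iii) For large $\lambda$, we have $A-1\ge\pi((1-2\eta)\lambda)$. Thus $m_p=1$ is feasible at $(1-2\eta)\lambda$, and (ii) gives the claim. ∎

## Appendix B: One-Bit Taps with a Known Source

Fix $L$, assume (A2), and put $K=2L$ and $j=4L^2$. Draw the taps independently and uniformly from $\{\pm1\}$.

Given $j$ windows of $\mathbf h$ of length $M_s$ at distinct positions, we can greedily select at least $M_s/j^2$ coordinates on which no tap appears twice. On these coordinates the windows have independent entries. An $i$-dimensional subspace contains at most $2^i$ sign vectors, so the windows are linearly dependent with probability at most $2^{j-M_s/j^2}$. There are at most $(2M)^j$ choices of windows. For large $M$, some filter therefore has every $j$ windows independent.

For this filter, any $j$ of the numbers $g_i=H(z^iS)$ are independent linear forms in the source. The measurement matrix is $(g_{k+t})_{k,t}$, and each $2L\times2L$ minor involves at most $j$ of them. Such a minor is a nonzero polynomial: the variable of least index occurs only in one corner, and its cofactor is nonzero by induction. For almost every source, any $2L$ columns are thus independent, and every $L$-sparse filter is determined when the source is known.
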